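# A Short Convergence Proof for Sheaf-Based Federated Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sheaf-FRL algorithm of D'Acunto et al. (2026) alternates exact alignment steps with gradient steps on an objective that drifts with its normalization statistics. We give a shorter, self-contained proof of its main convergence theorem, with the same constants and fewer hypotheses. One inequality, with a free test point in each block, yields both quasi-descent and block-wise stationarity. One nonnegative series yields the rate, the convergence of the objective values, and the vanishing of the gradient. The same inequality also gives the two stochastic theorems. At momentum one the running mean does not enter the objective, and we show by example that its convergence cannot be asserted in that case.

## 1 Introduction

Agents trained on different data and with different architectures generally cannot read one another's latent representations. D'Acunto et al. (2026) address this by learning an isometric map on each edge of the communication graph, jointly with the local models. Their algorithm, *Sheaf-FRL*, updates the maps by solving Procrustes problems and the models by gradient steps.

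Two features separate its analysis from that of gradient descent. The optimal maps may be nonunique and may jump between iterations, and a running mean in the encoders changes the objective at every step. The main result of D'Acunto et al. (2026, Thm. H.3) gives quasi-descent, a stationarity rate, and stationarity of accumulation points. Its proof starts from two lemmas and treats each asymptotic conclusion by its own argument.

**Contributions.** We show that these arguments can be merged. Specifically, *(i)* we prove the main theorem with one inequality, one series, and one passage to the limit, citing no auxiliary result; *(ii)* we make no use of bounded sublevel sets, compactness, or joint continuity of the gradient; and *(iii)* we recover both stochastic theorems without the Robbins–Siegmund lemma.

## 2 Related Work

**Descent and majorization.** Summing a quadratic upper bound is the classical way to analyze gradient descent (Nesterov, 2004). Such bounds persist for minima of smooth functions; see Aragón-Artacho et al. (2025). Razaviyayn et al. (2013, Thm. 1) prove stationarity for a fixed objective by taking limits in a majorization inequality. We borrow this idea and apply it to an inequality that tests both blocks at once.

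**Running statistics.** Ma and Klabjan (2017) analyze batch normalization with summable averaging weights. Their result has no exactly minimized block, uses diminishing stepsizes, and also requires the tails of the weight series to be summable. The only earlier proof we know of the theorem below is that of D'Acunto et al. (2026), whose drift estimate we retain and rederive.

**Stochastic gradients.** Our stochastic rate computation, including the treatment of the stepsize, follows Ghadimi and Lan (2013, Thm. 2.1 and Cor. 2.2). Almost-sure statements are commonly drawn from Robbins and Siegmund (1971). We need only Doob's upcrossing argument (see Williams, 1991, Ch. 11), which we write out.

## 3 Framework and Problem Formulation

### 3.1 Objective

We use the setting of D'Acunto et al. (2026). Let $\theta\in\mathbb R^p$ collect the agents' parameters. Let $V\in\mathcal V$ collect the edge maps, where $\mathcal V$ is a product of Stiefel manifolds and orthogonal groups. Each encoder subtracts $(1-\alpha)m_i+\alpha\mu_i^B$ from its backbone output and normalizes the result. Here $m_i$ is a running mean, $\mu_i^B$ is the mean output on a batch $B$, and $\alpha\in(0,1]$ is the momentum.

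With $A_i$ the matrix of normalized features of agent $i$ on $K$ shared pilots, the objective is

$$
J(\theta,V;m)=\sum_i\mathcal L_i(\theta_i)+\sum_{(i,j)\in\mathcal E}\frac{\lambda_{ij}}{2K}\,\|A_i-V_{ij}A_j\|_{\mathrm F}^2 ,
$$

averaged over batches. A pair $(\theta^\star,V^\star)$ is *block-wise first-order stationary* for $J(\cdot,\cdot;m^\star)$ if

$$
\nabla_\theta J(\theta^\star,V^\star;m^\star)=0
\qquad\text{and}\qquad
V^\star\in\arg\min_{W\in\mathcal V}J(\theta^\star,W;m^\star).
$$

### 3.2 The Sheaf-FRL algorithm

Write

$$
J_t=J(\cdot,\cdot;m^t),\qquad a_t=J_t(\theta^t,V^t),\qquad \nabla_t=\nabla_\theta J_t(\theta^t,V^t).
$$

With a constant momentum $\alpha_t\equiv\alpha$ or a schedule $\alpha_t\in(0,1]$, the iteration is

$$
V^t\in\arg\min_{W\in\mathcal V}J_t(\theta^t,W),\qquad
\theta^{t+1}=\theta^t-\eta\nabla_t,\qquad
m^{t+1}=m^t+\alpha_t\big(\mu^{B_t}(\theta^t)-m^t\big). \tag{1}
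$$

## 4 Convergence Analysis

### 4.1 Deterministic Setting

The following hypotheses are a subset of those of D'Acunto et al. (2026).

**Assumption 1.** $J_{\inf}:=\inf J>-\infty$.

**Assumption 2.** $J$ is continuous. For each $(V,m)$ it is differentiable in $\theta$ with $L$-Lipschitz gradient.

**Assumption 3.** The minimization in (1) is exact.

**Assumption 4 (Running mean).** There are finite $D$ and $L_m$ such that, for all $t,V,m,m'$,

$$
\|\mu^{B_t}(\theta^t)-m^t\|\le D,\qquad
|J(\theta^t,V;m)-J(\theta^t,V;m')|\le L_m\|m-m'\|.
$$

By (1), $\|m^{t+1}-m^t\|\le\delta_t:=\alpha_tD$. Set $\gamma_t=L_m\delta_t$ and $\Delta_0=a_0-J_{\inf}$.

**Momentum one.** For $\alpha=1$, $J$ does not depend on $m$, so $L_m=0$ and the running mean has no effect on $(\theta^t,V^t)$. In this case we freeze $m^t\equiv m^0$ and take $\delta_t=0$. This matches the original proof, which gives $m^\star$ no role when $\alpha=1$. Such a reading is necessary, since the unused recursion for $m^t$ can fail to converge (App. A).

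**Theorem 4.1** (D'Acunto et al., 2026, Thm. H.3)**.** *Let Assumptions 1–4 hold and let $0<\eta\le1/L$.*

1. **Quasi-descent.** *For every $t\ge0$,*
$$a_{t+1}\le a_t-\tfrac\eta2\|\nabla_t\|^2+\gamma_t .$$

2. **Rate.** *For every $T\ge0$,*
$$\min_{0\le t\le T}\|\nabla_t\|^2\le\frac{2\big(\Delta_0+\sum_{t=0}^T\gamma_t\big)}{\eta(T+1)} .$$
*For constant momentum the right side equals $\frac{2\Delta_0}{\eta(T+1)}+\frac{2\gamma}{\eta}$, where $\gamma=L_m\alpha D$.*

3. **Convergence and stationarity.** *Suppose $\sum_t\delta_t<\infty$, which holds if $\alpha=1$ or $\sum_t\alpha_t<\infty$. Then $a_t$ converges, $\nabla_t\to0$, and $m^t$ has a limit $m^\star$. Every accumulation point of $(\theta^t,V^t)$ is block-wise first-order stationary for $J(\cdot,\cdot;m^\star)$.*

*Proof.* For all $u\in\mathbb R^p$ and $W\in\mathcal V$, Assumptions 2 and 3 give

$$
\begin{aligned}
J_t(\theta^t+u,V^t)&=a_t+\int_0^1\big\langle\nabla_\theta J_t(\theta^t+su,V^t),u\big\rangle\,ds\\
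&\le J_t(\theta^t,W)+\langle\nabla_t,u\rangle+\tfrac L2\|u\|^2 .
\end{aligned}\tag{2}
$$

**(i)** Apply in turn Assumption 3, Assumption 4, and (2) with $(u,W)=(-\eta\nabla_t,V^t)$:

$$
a_{t+1}\le J_{t+1}(\theta^{t+1},V^t)\le J_t(\theta^{t+1},V^t)+\gamma_t\le a_t-\tfrac\eta2\|\nabla_t\|^2+\gamma_t. \tag{3}
$$

**(ii)** Thus $d_t:=a_t-a_{t+1}+\gamma_t\ge\frac\eta2\|\nabla_t\|^2\ge0$, and

$$
\sum_{t=0}^Td_t=a_0-a_{T+1}+\sum_{t=0}^T\gamma_t\le\Delta_0+\sum_{t=0}^T\gamma_t. \tag{4}
$$

The smallest term is at most the average, which is item 2.

**(iii)** The increments of $m^t$ are absolutely summable, so $m^t\to m^\star$. Since $\sum_t\gamma_t<\infty$, the nonnegative series in (4) converges. Its partial sums have a limit, so $a_t$ has one. Its terms tend to zero, so $\nabla_t\to0$.

If $(\theta^t,V^t)\to(\theta^\star,V^\star)$ along a subsequence, then (2) and the continuity of $J$ give

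$$
J(\theta^\star+u,V^\star;m^\star)-\tfrac L2\|u\|^2\le J(\theta^\star,W;m^\star)\qquad\text{for all }u,W.
$$

Taking $u=0$ shows that $V^\star$ is a minimizer. Taking $W=V^\star$ shows that the left side is maximal at $u=0$. Its gradient there, $\nabla_\theta J(\theta^\star,V^\star;m^\star)$, therefore vanishes. ∎

**Remark 1 (Existence of accumulation points).** The original hypotheses also include sublevel sets that are bounded uniformly in $m$. Under that hypothesis accumulation points exist, because $a_t$ is bounded.

**Remark 2 (Scheduling the layer).** As in the original theorem, $J$ is a single function and the schedule acts through (1). If the weight inside the normalization layer is scheduled too, replace $m$ by the pair $(m,\alpha)$, with $\alpha\in[0,1]$, in the hypotheses on $J$. The proof then applies unchanged with $\delta_t=\alpha_tD+|\alpha_{t+1}-\alpha_t|$, which is summable whenever $\alpha_t$ is.

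**Discussion.** The table compares the two proofs.

| Conclusion | D'Acunto et al. (2026) | Proof above |
|---|---|---|
| Quasi-descent | cited descent lemma and a drift lemma | the chain (3) |
| Rate | telescoping sum | average term of (4) |
| Convergence of $a_t$ | auxiliary monotone sequence with a tail correction | partial sums of (4) |
| $\nabla_t\to0$ | second summation | terms of (4) |
| Stationarity in $\theta$ | limit using joint continuity of $\nabla_\theta J$ | limit of (2), at $W=V^\star$ |
| Optimality in $V$ | second limit, using continuity of $J$ | the same limit, at $u=0$ |

### 4.2 Stochastic Setting

Replace the gradient step in (1) by $\theta^{t+1}=\theta^t-\eta_tg^t$. The initial point, stepsizes and momenta are deterministic, and $(\theta^t,V^t,m^t)$ is adapted to a filtration $(\Phi_t)$.

**Assumption 5 (Gradient noise).** $\mathbb E[g^t\mid\Phi_t]=\nabla_t$ and $\mathbb E[\|g^t-\nabla_t\|^2\mid\Phi_t]\le\sigma^2$.

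**Theorem 4.2** (D'Acunto et al., 2026, Thms. H.4 and H.5)**.** *Let Assumptions 1–5 hold.*

1. **Rate.** *For constant momentum, put $A_T=\Delta_0/(T+1)+\gamma$ and $\eta_t\equiv\eta=\min\{1/L,\sqrt{2A_T/(L\sigma^2)}\}$. Then*
$$\min_{0\le t\le T}\mathbb E\|\nabla_t\|^2\le2\sqrt{2L\sigma^2A_T}+2LA_T=2\sqrt{2L\sigma^2\gamma}+2L\gamma+O(T^{-1/2}).$$

2. **Almost-sure convergence.** *Suppose $0<\eta_t\le1/L$, $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$ and $\sum_t\delta_t<\infty$. Then, almost surely, $a_t$ has a finite limit, $\sum_t\eta_t\|\nabla_t\|^2<\infty$, and $\liminf_t\|\nabla_t\|=0$.*

*Proof.* Put $b_t=\gamma_t+\frac L2\sigma^2\eta_t^2$. The first two inequalities in (3) still hold. Follow them by (2) with $(u,W)=(-\eta_tg^t,V^t)$, and use $\mathbb E[\|g^t\|^2\mid\Phi_t]\le\|\nabla_t\|^2+\sigma^2$ to get

$$
\mathbb E[a_{t+1}\mid\Phi_t]\le a_t-\tfrac{\eta_t}2\|\nabla_t\|^2+b_t. \tag{5}
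$$

Since $a_t\ge J_{\inf}$, induction shows that each $a_t$ is integrable. Summing expectations gives

$$
\sum_{t=0}^T\eta_t\,\mathbb E\|\nabla_t\|^2\le2\Delta_0+2\sum_{t=0}^Tb_t. \tag{6}
$$

**(i)** If $A_T=0$, the initial point is a global minimizer and $\nabla_0=0$. Otherwise (6) bounds the minimum by $2A_T/\eta+L\sigma^2\eta$. For $\sigma=0$ we read $\eta=1/L$, and this is the claim. For $\sigma>0$, put $h=\sqrt{2A_T/(L\sigma^2)}$ and substitute $1/\eta\le L+1/h$ and $\eta\le h$.

**(ii)** Here $\sum_tb_t<\infty$. By (6) and monotone convergence, $\sum_t\eta_t\|\nabla_t\|^2$ has finite mean, so it is almost surely finite. As $\sum_t\eta_t=\infty$, this forces $\liminf_t\|\nabla_t\|=0$.

By (5), $Y_t=a_t-J_{\inf}+\sum_{s\ge t}b_s$ is a nonnegative supermartingale, and it remains to show that it converges. Fix rationals $0<q<r$ and put $H_{-1}=0$. Let $H_t=1$ if $Y_t<q$, let $H_t=0$ if $Y_t>r$, and let $H_t=H_{t-1}$ otherwise. Let $U_T$ count the switches from $1$ to $0$ up to time $T$.

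Over a completed run of ones, $Y$ gains at least $r-q$. Over an unfinished run it loses at most $q$. Hence

$$
(r-q)U_T-q\le\sum_{t<T}H_t(Y_{t+1}-Y_t).
$$

The right side has nonpositive mean, so $\mathbb E\sup_TU_T\le q/(r-q)$. The event $\liminf Y_t<q<r<\limsup Y_t$ is therefore null for every such pair. Thus $Y_t$ converges almost surely, and the limit is finite by Fatou's lemma. ∎

## 5 Limitations

The proof gains by removing steps and hypotheses. Its tools are classical, it keeps the descent structure that item 1 of the theorem prescribes, and it does not improve the rates. Like the original analysis, it does not cover the confidence-gated or strict-privacy variants of Sheaf-FRL.

## 6 Conclusions and Future Work

All conclusions of the main theorem follow from inequality (2) and series (4). The alignment step enters only through its optimality. An approximate form of (2) would therefore be a natural starting point for the strict-privacy variant, whose maps are not jointly optimal.

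## References

- P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, and D. Torregrosa-Belén. Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341, 2025.
- M. Besançon and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.
- G. D'Acunto, E. Grimaldi, V. Avino, M. E. Pandolfo, L. Di Nino, S. Barbarossa, and P. Di Lorenzo. Sheaf-based federated representation learning. arXiv:2608.10016, 2026.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.
- Y. Ma and D. Klabjan. Diminishing batch normalization. arXiv:1705.08011, 2017.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
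- M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.* 23, 2013.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A The Running Mean at Momentum One

This appendix is not used in the proofs above. The printed statement of Thm. H.3 lists $m^t\to m^\star$ under both momentum regimes. We show that for $\alpha=1$ this cannot be asserted of the recursion in (1), so our convention loses nothing.

The cause is that descent trajectories can spiral. This is known for gradient flows (Absil et al., 2005) and for discrete iterations (Besançon and Le, 2026). We build an instance by interpolation.

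We use Whitney's extension theorem (Stein, 1970, Ch. VI, Thm. 4). Suppose that numbers $f_x$ and vectors $g_x$, indexed by $x\in E\subset\mathbb R^2$, satisfy

$$
|f_x|,\|g_x\|\le M,\qquad \|g_x-g_y\|\le M\|x-y\|,\qquad |f_x-f_y-\langle g_y,x-y\rangle|\le M\|x-y\|^2 .
$$

Then some $F\in C^1(\mathbb R^2)$ has these values and gradients on $E$, with $\sup|F|\le CM$ and $\operatorname{Lip}(\nabla F)\le CM$ for an absolute constant $C$. The set $E$ need not be closed, since the data extend to its closure by continuity.

**Proposition A.1.** *There is a deterministic instance with $\alpha=1$ and $\eta=1/L$ that satisfies all hypotheses of Thm. H.3, and for which the sequence $m^t$ in (1) does not converge.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For integers $t\ge n\ge3$, put

$$
z_t=\Big(1+\frac1{\log t}\Big)e^{\mathrm i\log t},\qquad g_t=z_t-z_{t+1},\qquad f_t=\sum_{k\ge t}\|g_k\|^2 .
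$$

The first two derivatives of this curve are $O(1/t)$ and $O(1/t^2)$. Hence $\|g_t\|$ and $f_t$ are $O(1/t)$, and $\|g_s-g_t\|=O((s-t)/t^2)$ for $s>t$. For $s>t$ we also have

$$
R_{st}:=f_s-f_t-\langle g_t,z_s-z_t\rangle=\sum_{k=t}^{s-1}\langle g_t-g_k,g_k\rangle .
$$

There are two ranges, with $c>0$ an absolute constant.

- If $t<s\le2t$, the angles give $\|z_s-z_t\|\ge c(s-t)/t$, while $R_{st}=O((s-t)^2/t^3)$.
- If $s>2t$, the radii give $\|z_s-z_t\|\ge c/\log^2t$, while $\|g_s-g_t\|$ and $R_{st}$ are $O(1/t)$.

The reversed remainder is $R_{ts}=\langle g_s-g_t,z_s-z_t\rangle-R_{st}$. So Whitney's conditions hold with $M=O(\log^4n/n)$. Choose $n$ with $CM\le\frac12$, and set

$$
\ell(z)=F(z)+\tfrac14\max\{\|z\|-2,0\}^2 .
$$

Then $\ell$ is coercive, $\nabla\ell$ is $1$-Lipschitz, and $z_t-\nabla\ell(z_t)=z_{t+1}$.

Take two agents joined by an edge, with data and pilots $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, backbones $x\mapsto x+\theta_i$, and local objectives $\mathcal L_i=\ell$. For $\alpha=1$, centering cancels $\theta_i$. Therefore $J=\ell(\theta_1)+\ell(\theta_2)+\mathcal R(V)$, with $\mathcal R$ continuous on $\mathrm O(2)$.

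Start from $\theta_i^0=z_n$ and $m^0=0$, with $\eta=1$. Then $m_i^{t+1}=\theta_i^t=z_{n+t}$. These sequences are bounded, and all the hypotheses hold with $L=1$ and $L_m=0$. Yet $m_i^t$ accumulates at every point of the unit circle. ∎
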